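\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\K}{\mathcal K}
\newcommand{\qp}{q_{\mathrm{pool}}}
\newcommand{\qs}{q_{\mathrm{sep}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Consistency of Intercept-Shifted Synthetic Controls:\\ A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guggisberg (2025) states that an intercept-shifted synthetic-control estimator is consistent under staggered adoption and weighted parallel trends. That statement is false, for both pre-specified and estimated weights. This note gives counterexamples and a short proof of a corrected theorem. With pre-specified weights, consistency holds exactly when a trend bias and a shared-donor variance both vanish. This covers every case in which the original conclusion is true, and needs only four moments. With partially pooled ridge weights, the same characterisation holds given bounded means and an added lower bound on the penalty. The proof uses no covering numbers, exponential inequalities or uniform law of large numbers.
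\end{abstract}

\section{Introduction}

Synthetic control \citep{abadie2010} compares a treated unit with a weighted average of untreated donors. Adding an intercept turns this into a weighted difference-in-differences \citep{doudchenko2016,fermanpinto2021}, and \citet{benmichael2022} developed a partially pooled version for staggered adoption. \citet[henceforth \textit{G25}]{guggisberg2025} states that this estimator is consistent for the average treatment effect on the treated (ATT) under weighted parallel trends. Theorem~2 of \textit{G25} concerns pre-specified weights and Theorem~3 estimated weights.

\emph{Neither theorem can be proved at its stated strength, because both are false.} Treated units may share donors, whose shocks then fail to average out (Example~\ref{ex:shared}). Also, the trend assumption ends before treatment begins, so it does not identify the ATT (Example~\ref{ex:ident}).

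This note proves a replacement. For pre-specified weights, one application of the triangle inequality gives the root-mean-squared error up to a vanishing remainder (Theorem~\ref{thm:finite}). A necessary and sufficient condition for consistency follows, under weaker assumptions than those of \textit{G25} (Theorem~\ref{thm:fixed}). Estimated weights are reduced to pre-specified ones by subtracting two first-order conditions (Lemma~\ref{lem:stable} and Theorem~\ref{thm:est}). The sampling error then has to be controlled at a single non-random weight matrix, where a variance calculation is enough. This takes the place of the Bernstein bound, $\varepsilon$-net, union bound, stochastic envelope and arg-min theorem in \textit{G25}. The reduction does require a condition on the penalty that \textit{G25} lacks. Example~\ref{ex:overfit} shows that the condition cannot simply be deleted.

The ingredients have precedents. \citet{borusyak2024} obtain consistency of linear event-study estimators from a Herfindahl condition on their weights. \citet{hoshino2026} study the error floor caused by shared donors in synthetic difference-in-differences. \citet{liu2025} imposes weighted parallel trends through the post-treatment period and shows that the mere existence of such weights may give only partial identification. Comparing estimated weights with non-random oracle weights is the strategy of \citet{arkhangelsky2021} and \citet{hirshberg2021}. The way the ridge penalty is used for that comparison is standard in learning theory; see \citet{bousquet2002} and \citet[Chapter~5]{steinwart2008}. What is added here is the counterexamples and a short application of these ideas to the staggered, partially pooled estimator. No result from these works or from \textit{G25} is used in the proofs.

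\section{Setup and notation}

A panel has $N$ units and $T$ periods. Unit $i$ adopts treatment permanently at a non-random date $T_i\in\{2,\dots,T,\infty\}$ and has $L_i=\min(T_i-1,T)$ untreated periods. The extreme values of $L_i$ are $L_{\min}$ and $L_{\max}$. The index $j$ runs over the $J$ units with $T_j<\infty$, and $p$ is the largest fraction of them adopting on one date. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. For a vector, $|\cdot|$ is the Euclidean norm.

\paragraph{Observed data and estimand.}
Let $Y_{it}$ be the observed outcome, $Y^0_{it}$ the untreated potential outcome, and $\tau_{jk}$ the effect on unit $j$ at date $T_j+k$. For a non-empty set $\K$ of event times $k\ge0$ with $T_j+\max\K\le T$ for all $j$, the target is
\[
\theta=\frac1{J|\K|}\sum_j\sum_{k\in\K}\tau_{jk}.
\]
The choices $\K=\{k\}$ and $\K=\{1,\dots,K\}$ give the two estimands of \textit{G25}, namely $\ATT_k$ and its average over event time. Limits are taken along a sequence of panels. An estimator is \emph{consistent} if its difference from $\theta$ tends to zero in probability.

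\paragraph{Estimator.}
Each $j$ has a non-empty donor pool $D_j\subseteq\{i:T_i>T_j+\max\K\}$ of size at most $N_0$. Let $\Delta$ be the set of matrices $\Gamma=(w_{ij})$ whose $j$th column is a probability vector supported on $D_j$. Put
\[
Z^j_{it}=Y_{it}-\frac1{L_{ij}}\sum_{s\le L_{ij}}Y_{is},
\qquad
\hat\theta(\Gamma)=\frac1{J|\K|}\sum_j\sum_{k\in\K}
\Bigl(Z^j_{j,T_j+k}-\sum_iw_{ij}Z^j_{i,T_j+k}\Bigr).
\]
\textit{G25} uses \emph{own windows}, $L_{ij}=L_i$. \citet{benmichael2022} use \emph{matched windows}, $L_{ij}=L_j$. Results hold for both unless stated otherwise.

\paragraph{Estimated weights.}
For an array $X$ with gaps $g_{jt}=X_{jt}-\sum_iw_{ij}X_{it}$, define
\begin{align*}
\qp^2(X,\Gamma)&=\frac1{L_{\max}}\sum_{\ell=1}^{L_{\max}}
\Bigl(\frac1J\sum_{j:L_j\ge\ell}g_{j,T_j-\ell}\Bigr)^2,\\
\qs^2(X,\Gamma)&=\frac1J\sum_j\frac1{L_j}\sum_{t\le L_j}g_{jt}^2 .
\end{align*}
This is the fit in levels used by \textit{G25}. The theorems also cover the \emph{de-meaned fit}, in which each $g_{jt}$ is first centred at its mean over $t\le L_j$. Given non-random $\nu\in[0,1]$ and $\lambda>0$, let $Q=\nu\qp^2+(1-\nu)\qs^2$ and
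\begin{align*}
\hat\Gamma&=\argmin_{\Gamma\in\Delta}\bigl\{Q(Y,\Gamma)+\lambda\|\Gamma\|_F^2\bigr\},\\
\Gamma^\circ&=\argmin_{\Gamma\in\Delta}\bigl\{\E Q(Y,\Gamma)+\lambda\|\Gamma\|_F^2\bigr\}.
\end{align*}
Both minimisers are unique by strict convexity, and $\Gamma^\circ$ is non-random.

\section{Assumptions}

For comparison, these are the eight assumptions of \textit{G25}.
\begin{enumerate}[(G1)]
\item There is no anticipation.
\item There is no interference.
\item For each $j$, some donor weights reproduce $\E[Y^0_{jt}-Y^0_{j,t-1}]$ at all $t<T_j$.
\item Weights are convex, use untreated donors, and obey $\sum_iw_{ij}^2\le c<1$.
\item $L_{\min}\to\infty$, $J\to\infty$ and $(N_0-1)J=o(L_{\max}/\log L_{\max})$.
\item Shocks are independent, centred, sub-exponential with a common bound on their scales, and shared by all potential outcomes of a unit.
\item Some weight matrix has $\qp,\qs\le\eta$, where $\eta\to0$.
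\item $\lambda\to0$ and $\eta^2/\lambda\to0$.
\end{enumerate}
\textit{G25} asserts consistency under (G1)--(G6) for pre-specified weights, and under (G1)--(G8) for $\hat\Gamma$ when $0<\nu<1$.

The first three assumptions used here follow from (G1), (G2), (G5) and (G6). The effects are non-random because one shock enters all potential outcomes.

\begin{assump}[Outcome model]\label{a:model}
$Y^0_{it}=\mu_{it}+\varepsilon_{it}$, with $Y_{it}=Y^0_{it}$ for $t<T_i$ and $Y_{j,T_j+k}=Y^0_{j,T_j+k}+\tau_{jk}$. The $\mu_{it}$ and $\tau_{jk}$ are non-random.
\end{assump}

\begin{assump}[Four moments]\label{a:shocks}
The $\varepsilon_{it}$ are independent and centred, and $\|\varepsilon_{it}\|_4\le\sigma$ for a constant $\sigma$.
\end{assump}

\begin{assump}[Growth]\label{a:growth}
$L_{\min}\to\infty$ and $J|\K|\to\infty$.
\end{assump}

The last assumption is needed only for estimated weights. Its first part amounts to bounded means, which \textit{G25} uses in proving its Lemma~1 without listing it as an assumption. Its second part is an addition.

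\begin{assump}[Bounded means and penalty floor]\label{a:ridge}
(a) $\|Y^0_{it}\|_4\le M$ for a constant $M$. (b) $N_0/(\lambda J\sqrt{L_{\min}})\to0$.
\end{assump}

\section{Results}

Theorem~\ref{thm:finite} is a finite-sample statement and Theorem~\ref{thm:fixed} is its asymptotic form. Lemma~\ref{lem:stable} transfers it to estimated weights, giving Theorem~\ref{thm:est}. All four are proved in the appendix.

Two numbers govern the error. The \emph{trend bias} $B(\Gamma)$ is the value of $\hat\theta(\Gamma)$ when the array $Y$ is replaced by $\mu$. The \emph{donor variance} is
\[
V(\Gamma)=\sum_{i,t}h_{it}^2\Var(\varepsilon_{it}),
\qquad
h_{it}=\frac1{J|\K|}\sum_{j:\,t-T_j\in\K}w_{ij}.
\]
Here $h_{it}$ is the total load on donor $i$ at evaluation date $t$. The loads sum to one.

\begin{thm}[Finite-sample error]\label{thm:finite}
Under Assumptions~\ref{a:model}--\ref{a:shocks}, every non-random $\Gamma\in\Delta$ satisfies
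\begin{equation}\label{eq:rmse}
\Bigl|\,\|\hat\theta(\Gamma)-\theta\|_2-\sqrt{B(\Gamma)^2+V(\Gamma)}\,\Bigr|
\le\frac{\sigma}{\sqrt{J|\K|}}+\frac{2\sigma}{\sqrt{L_{\min}}}
\end{equation}
and
\begin{equation}\label{eq:V}
V(\Gamma)\le\sigma^2\min\Bigl\{\frac{p\,\|\Gamma\|_F^2}{J},\ \frac1{|\K|}\Bigr\}.
\end{equation}
\end{thm}

The next two examples show that the assumptions of \textit{G25} control neither $V$ nor $B$.

\begin{example}[Shared donors]\label{ex:shared}
Let $J$ units adopt at date $L+1$, where $L=J^5$ and $T=L+2$. Take $\K=\{1\}$, so that $\theta$ is both $\ATT_1$ and the event-time average with $K=1$. There are two never-treated donors, $a$ and $b$, each with weight $1/2$. All means and effects are zero, and all shocks are standard normal. Then (G1)--(G6) hold, and trends are parallel at every date. Yet
\[
\hat\theta-\theta=-\tfrac12(\varepsilon_{aT}+\varepsilon_{bT})+o_p(1)
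\ \xrightarrow{\ d\ }\ N(0,\tfrac12),
\]
since the remaining terms are averages of at least $J$ independent shocks. This contradicts Theorem~2 of \textit{G25}, whose proof treats the unit-level estimates as independent.

Now set the shocks at dates $t\le L$ to zero. Both imbalances vanish for every $\Gamma$, so (G7)--(G8) hold with $\eta=\lambda=1/J$, and $\hat\Gamma$ has all entries $1/2$. The limit is unchanged, which contradicts Theorem~3 of \textit{G25}. It also contradicts Theorem~1 there, which here would bound the error by $O(\sqrt{\log J/J})$ with probability tending to one.
\end{example}

\begin{example}[No identification]\label{ex:ident}
Take any model satisfying (G1)--(G6), or (G1)--(G8). For every $j$ and $t\ge T_j$, raise $\mu_{jt}$ by one and lower the treatment effect by one. The assumptions still hold and the data are identical, but $\theta$ has fallen by one. No estimator is consistent in both models.
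\end{example}

\begin{thm}[Consistency with pre-specified weights]\label{thm:fixed}
Under Assumptions~\ref{a:model}--\ref{a:growth}, for non-random $\Gamma\in\Delta$,
\[
\hat\theta(\Gamma)-\theta\xrightarrow{\ p\ }0
\quad\Longleftrightarrow\quad
B(\Gamma)\to0\ \text{ and }\ V(\Gamma)\to0 .
\]
In particular, suppose that windows are matched and that, for every $j$,
\begin{equation}\label{eq:wpt}
\mu_{jt}-\mu_{j,t-1}=\sum_iw_{ij}(\mu_{it}-\mu_{i,t-1}),
\qquad 2\le t\le T_j+\max\K .
\end{equation}
Then $\hat\theta(\Gamma)$ is consistent if $p\to0$, or $\|\Gamma\|_F^2/J\to0$, or $|\K|\to\infty$.
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item Condition \eqref{eq:wpt} is (G3) for the weights actually used, continued to the evaluation dates. The three alternatives are small cohorts, diffuse weights and a long evaluation window.
\item If no donor is shared, then $h_{it}\le1/(J|\K|)$ and so $V\le\sigma^2/(J|\K|)$. In that case $J\to\infty$ does remove the donor variance, as \textit{G25} intends.
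\item With own windows, \eqref{eq:wpt} does not remove the bias. The common trend $\mu_{it}=t$ gives $B=(2J)^{-1}\sum_{i,j}w_{ij}(L_i-L_j)\ge1/2$.
\end{enumerate}

\begin{lemma}[Cost of estimating the weights]\label{lem:stable}
Under Assumptions~\ref{a:model}, \ref{a:shocks} and \ref{a:ridge}(a),
\[
\E\bigl|\hat\theta(\hat\Gamma)-\hat\theta(\Gamma^\circ)\bigr|
\le\frac{16M^3N_0}{\lambda J\sqrt{L_{\min}}}.
\]
\end{lemma}

\begin{thm}[Consistency with estimated weights]\label{thm:est}
Under Assumptions~\ref{a:model}--\ref{a:ridge}, for any $\nu\in[0,1]$,
\[
\hat\theta(\hat\Gamma)-\theta\xrightarrow{\ p\ }0
\quad\Longleftrightarrow\quad
B(\Gamma^\circ)\to0\ \text{ and }\ V(\Gamma^\circ)\to0 .
\]
In particular, $\hat\theta(\hat\Gamma)$ is consistent if $\nu<1$ is fixed, $J\to\infty$, $\lambda\ge1/J$, and
\begin{enumerate}[(a)]
\item some non-random $\Gamma^\star\in\Delta$ has $\qs^2(\mu,\Gamma^\star)+\lambda\|\Gamma^\star\|_F^2\to0$;
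\item $B(\Gamma)\to0$ along every non-random sequence with $\qs(\mu,\Gamma)\to0$.
\end{enumerate}
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item The weights need not be independent of the shocks at the evaluation dates. This matters under pooling, because an early cohort is evaluated inside the fitting window of a later one.
\item Condition (a) asks for diffuse weights that fit the means, as in \citet{ferman2021}. Under the de-meaned fit, weights satisfying (G3) have $\qs(\mu,\Gamma^\star)=0$. Suppose that their entries are $O(1/J)$ and that $N_0=O(J)$. Then all the conditions on the penalty hold when $\lambda\to0$, $\lambda\ge1/J$ and $\lambda\sqrt{L_{\min}}\to\infty$. No relation between $J$ and $L_{\min}$ is needed.
\item Condition (b) says that a good pre-treatment fit remains good after adoption. As in \citet{abadie2010}, a factor model is sufficient. Let windows be matched and $\mu_{it}=\alpha_i+\beta_t+\phi_i^\top f_t$ with $|f_t|\le F$. Suppose that the empirical covariance of $f_1,\dots,f_{L_j}$ has eigenvalues at least $\xi$ for all $j$, where $F$ and $\xi$ are positive constants. With $u_j=\phi_j-\sum_iw_{ij}\phi_i$,
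\[
|B(\Gamma)|\le\frac{2F}J\sum_j|u_j|\le\frac{2F}{\sqrt\xi}\,\qs(\mu,\Gamma).
\]
\end{enumerate}

The equivalence in Theorem~\ref{thm:est} can fail without Assumption~\ref{a:ridge}(b), even under (G1)--(G8).

\begin{example}[Too small a penalty]\label{ex:overfit}
Keep the dates and $\K$ of Example~\ref{ex:shared}. Fit in levels with $\nu=1/2$ and $\lambda=J/L$. There are two groups of $J^3$ never-treated donors, all without shocks. The first group has outcome $0$ throughout. The second has outcome $1$ at $t=1$ and at $t>L$, and $0$ otherwise. Treated units have zero means and effects, and their only shocks are independent fair signs $\varepsilon_{j1}=\pm1$.

Uniform weights on the first group satisfy \eqref{eq:wpt} and have $\qp\le\qs=L^{-1/2}=:\eta$, so $\eta^2/\lambda=1/J$. The penalty makes both minimisers uniform within each group. Thus (G1)--(G8) hold, and $V=0$ for all weights.

Let $x_j$ be the weight that $j$ puts on the second group, and let bars denote averages over $j$. Then $\hat\theta-\theta=-\bar x+O(1/L)$ and
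\[
L\,Q(Y,\Gamma)=\frac L{2T}(\bar\varepsilon_1-\bar x)^2+\frac1{2J}\sum_j(\varepsilon_{j1}-x_j)^2 .
\]
For weights uniform within groups, $L\lambda\|\Gamma\|_F^2\le1/J$. Comparing $\Gamma^\circ$ with $x\equiv0$ gives $\bar x^2\le2/J$ at $\Gamma^\circ$, so $B(\Gamma^\circ)\to0$.

In the sample, the choice $x_j=\mathbf 1\{\varepsilon_{j1}=1\}$ gives $LQ=3/8+o_p(1)$. Every choice has $LQ\ge1/2-\bar x$, because $(\varepsilon_{j1}-x_j)^2\ge1-2x_j$. Hence $\bar x\ge1/8-o_p(1)$ at $\hat\Gamma$, and $\hat\theta(\hat\Gamma)$ is inconsistent.
\end{example}

\section{Practical diagnostics}

The index $H=\sum_{i,t}h_{it}^2$ can be computed from the weights and adoption dates, and $V\le\sigma^2H$. It detects donor sharing, which unit-by-unit counts of effective donors miss. For instance, if a single cohort splits its weight equally among the same four donors, then $H=1/4$ at each event time, however large $J$ is. No comparable check exists for $B$: by Example~\ref{ex:ident}, placebo gaps bound it only under a further assumption such as condition~(b). Matched windows are preferable, since they cancel common time effects.

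\section{Conclusion}

The consistency theorems of \textit{G25} fail as stated. For pre-specified weights, Theorem~\ref{thm:fixed} says exactly when their conclusion holds. For estimated weights, Theorem~\ref{thm:est} does so only under Assumption~\ref{a:ridge}. The rate in that assumption is not claimed to be sharp. Smaller penalties, and tuning parameters chosen from the data, are not covered.

\appendix
\section{Proofs}

\subsection{Theorem \ref{thm:finite}}

\begin{proof}
\emph{Step 1 (Error decomposition).}
The estimator is linear in $Y$, and all donor and baseline observations in it are untreated. Writing $\bar\varepsilon_{ij}=L_{ij}^{-1}\sum_{s\le L_{ij}}\varepsilon_{is}$,
\begin{equation}\label{eq:dec}
\begin{split}
\hat\theta(\Gamma)-\theta={}&\Bigl(B-\sum_{i,t}h_{it}\varepsilon_{it}\Bigr)
+\frac1{J|\K|}\sum_j\sum_{k\in\K}\varepsilon_{j,T_j+k}\\
&-\frac1J\sum_j\bar\varepsilon_{jj}
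+\frac1J\sum_{i,j}w_{ij}\bar\varepsilon_{ij}.
\end{split}
\end{equation}
The bracket has $L^2$ norm $\sqrt{B^2+V}$. The next term averages $J|\K|$ distinct shocks, so its norm is at most $\sigma/\sqrt{J|\K|}$. Each of the last two is a convex combination of variables with norm at most $\sigma/\sqrt{L_{\min}}$. The triangle inequality gives \eqref{eq:rmse}.

\medskip\noindent
\emph{Step 2 (Donor loads).}
The loads sum to one and are at most $1/|\K|$, so $\sum h_{it}^2\le1/|\K|$. The sum defining $h_{it}$ has at most $pJ|\K|$ terms, so Cauchy--Schwarz gives
\[
\sum_{i,t}h_{it}^2\le\frac p{J|\K|}\sum_{i,t}\ \sum_{j:\,t-T_j\in\K}w_{ij}^2=\frac{p\,\|\Gamma\|_F^2}J .
\]
These two bounds prove \eqref{eq:V}.
\end{proof}

\subsection{Theorem \ref{thm:fixed}}

\begin{proof}
Let $U=\hat\theta(\Gamma)-\theta$. By \eqref{eq:rmse}, $B^2+V\to0$ if and only if $\|U\|_2\to0$, and the latter implies consistency.

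Conversely, let $U\to0$ in probability. By \eqref{eq:dec}, $U-B$ is a signed sum of four convex combinations of shocks, so $\|U-B\|_4\le4\sigma$. The constants $B=U-(U-B)$ are therefore bounded, and so is $\|U\|_4$. For each $\delta>0$,
\[
\E U^2\le\delta^2+\|U\|_4^2\,\Pr(|U|>\delta)^{1/2}=\delta^2+o(1).
\]
Hence $\|U\|_2\to0$.

Under \eqref{eq:wpt}, the gap $\mu_{jt}-\sum_iw_{ij}\mu_{it}$ is constant over $t\le T_j+\max\K$. Matched windows subtract this constant, so $B=0$. The last claim follows from \eqref{eq:V}, since $p\le1$ and $\|\Gamma\|_F^2\le J$.
\end{proof}

\subsection{Lemma \ref{lem:stable}}

\begin{proof}
Encode $\Gamma$ as the vector $v$ with $v_{jj}=1$ and $v_{ij}=-w_{ij}$ for $i\in D_j$. Call the latter the donor coordinates; there are at most $N_0J$ of them. Then $|v|^2=J+\|\Gamma\|_F^2$, and $\sum_i|v_{ij}|=2$ for each $j$. As a sum of squares of linear forms in $v$, the criterion is $Q(Y,\Gamma)=v^\top Sv$ with $S$ positive semidefinite.

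\medskip\noindent
\emph{Step 1 (Two first-order conditions).}
Let $\hat v$ and $v^\circ$ encode $\hat\Gamma$ and $\Gamma^\circ$, and put $d=\hat v-v^\circ$. Both are minimisers over the same convex set, so
\[
d^\top(S+\lambda I)\hat v\le0\le d^\top(\E S+\lambda I)v^\circ .
\]
Subtracting gives $\lambda|d|^2\le d^\top(S+\lambda I)d\le-d^\top(S-\E S)v^\circ$. Let $e$ collect the donor coordinates of $(S-\E S)v^\circ$. As $d$ vanishes elsewhere, $|d|\le|e|/\lambda$. Therefore
\begin{equation}\label{eq:foc}
\bigl|\hat\theta(\hat\Gamma)-\hat\theta(\Gamma^\circ)\bigr|\le\frac{|z|\,|e|}\lambda,
\qquad
z_{ij}=\frac1{J|\K|}\sum_{k\in\K}Z^j_{i,T_j+k}\quad(i\in D_j).
\end{equation}

\medskip\noindent
\emph{Step 2 (Variance of one entry).}
For the fit in levels,
\[
S_{ij,i'j'}=\Bigl(\frac\nu{J^2L_{\max}}+\frac{(1-\nu)\mathbf 1\{j=j'\}}{JL_j}\Bigr)\sum_{\ell=1}^nx_\ell y_\ell ,
\]
where $n=\min(L_j,L_{j'})$, $x_\ell=Y^0_{i,T_j-\ell}$ and $y_\ell=Y^0_{i',T_{j'}-\ell}$. Each product has variance at most $M^4$. It shares an observation with at most three of the products, itself included, and is independent of the others. The sum thus has variance at most $3nM^4$.

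For the de-meaned fit, one of the two centred series sums to zero over $\ell\le n$. The only change is therefore to subtract $n^{-1}\sum_{\ell,\ell'\le n}x_\ell y_{\ell'}$ from the sum. Each of these $n^2$ products shares an observation with at most $4n$ of them, so the correction has variance at most $4nM^4$. Since $\sqrt3+2<4$, in both cases
\[
\|S_{ij,i'j'}-\E S_{ij,i'j'}\|_2
\le\frac{4M^2}{\sqrt{L_{\min}}}\Bigl(\frac\nu{J^2}+\frac{(1-\nu)\mathbf 1\{j=j'\}}J\Bigr).
\]

\medskip\noindent
\emph{Step 3 (Summation).}
The vector $v^\circ$ is non-random with $\sum_{i'}|v^\circ_{i'j'}|=2$. The triangle inequality and Step~2 give $\|e_{ij}\|_2\le8M^2/(J\sqrt{L_{\min}})$. Also $\|z_{ij}\|_2\le2M/J$. By Cauchy--Schwarz,
\[
\E\bigl(|z|\,|e|\bigr)\le N_0J\cdot\frac{2M}J\cdot\frac{8M^2}{J\sqrt{L_{\min}}},
\]
and \eqref{eq:foc} gives the lemma.
\end{proof}

\subsection{Theorem \ref{thm:est}}

\begin{proof}
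\emph{Step 1 (The equivalence).}
By Lemma~\ref{lem:stable} and Assumption~\ref{a:ridge}(b), $\hat\theta(\hat\Gamma)-\hat\theta(\Gamma^\circ)\to0$ in probability. Apply Theorem~\ref{thm:fixed} to $\Gamma^\circ$.

\medskip\noindent
\emph{Step 2 (The sufficient conditions).}
The shocks are centred, so $\E Q(Y,\Gamma)=Q(\mu,\Gamma)+\E Q(\varepsilon,\Gamma)$. Each gap of the array $\varepsilon$ is an own-unit part minus an independent donor part. Their variances are at most $\sigma^2$ and $\sigma^2\sum_iw_{ij}^2$. This holds after de-meaning too, since the squared coefficients of a de-meaned shock sum to $1-1/L_j$. The own-unit parts are independent across $j$. Let $s$ be their contribution to $\E\qs^2(\varepsilon,\Gamma)$, which does not depend on $\Gamma$. Then
\[
0\le\E\qs^2(\varepsilon,\Gamma)-s\le\frac{\sigma^2\|\Gamma\|_F^2}J,
\qquad
0\le\E\qp^2(\varepsilon,\Gamma)\le\frac{2\sigma^2(1+\|\Gamma\|_F^2)}J .
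\]
The last bound uses $(a-b)^2\le2a^2+2b^2$ and Cauchy--Schwarz over $j$ for the donor parts. Cauchy--Schwarz also gives $\qp\le\qs$. Comparing the population objective at $\Gamma^\circ$ and $\Gamma^\star$, and cancelling $(1-\nu)s$, yields
\[
(1-\nu)\qs^2(\mu,\Gamma^\circ)+\lambda\|\Gamma^\circ\|_F^2
\le\qs^2(\mu,\Gamma^\star)+\lambda\|\Gamma^\star\|_F^2+\frac{2\sigma^2(1+\|\Gamma^\star\|_F^2)}J .
\]
The right side tends to zero by (a), $J\to\infty$ and $1/J\le\lambda$. Condition (b) then gives $B(\Gamma^\circ)\to0$, and \eqref{eq:V} gives $V(\Gamma^\circ)\le\sigma^2\lambda\|\Gamma^\circ\|_F^2\to0$.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abadie et~al., 2010]{abadie2010}
Abadie, A., Diamond, A., and Hainmueller, J. (2010).
\newblock Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program.
\newblock {\em Journal of the American Statistical Association}, 105(490):493--505.

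\bibitem[Arkhangelsky et~al., 2021]{arkhangelsky2021}
Arkhangelsky, D., Athey, S., Hirshberg, D.~A., Imbens, G.~W., and Wager, S. (2021).
\newblock Synthetic difference-in-differences.
\newblock {\em American Economic Review}, 111(12):4088--4118.

\bibitem[Ben-Michael et~al., 2022]{benmichael2022}
Ben-Michael, E., Feller, A., and Rothstein, J. (2022).
\newblock Synthetic controls with staggered adoption.
\newblock {\em Journal of the Royal Statistical Society: Series B}, 84(2):351--381.

\bibitem[Borusyak et~al., 2024]{borusyak2024}
Borusyak, K., Jaravel, X., and Spiess, J. (2024).
\newblock Revisiting event-study designs: Robust and efficient estimation.
\newblock {\em Review of Economic Studies}, 91(6):3253--3285.

\bibitem[Bousquet and Elisseeff, 2002]{bousquet2002}
Bousquet, O. and Elisseeff, A. (2002).
\newblock Stability and generalization.
\newblock {\em Journal of Machine Learning Research}, 2:499--526.

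\bibitem[Doudchenko and Imbens, 2016]{doudchenko2016}
Doudchenko, N. and Imbens, G.~W. (2016).
\newblock Balancing, regression, difference-in-differences and synthetic control methods: A synthesis.
\newblock NBER Working Paper 22791.

\bibitem[Ferman, 2021]{ferman2021}
Ferman, B. (2021).
\newblock On the properties of the synthetic control estimator with many periods and many controls.
\newblock {\em Journal of the American Statistical Association}, 116(536):1764--1772.

\bibitem[Ferman and Pinto, 2021]{fermanpinto2021}
Ferman, B. and Pinto, C. (2021).
\newblock Synthetic controls with imperfect pretreatment fit.
\newblock {\em Quantitative Economics}, 12(4):1197--1221.

\bibitem[Guggisberg, 2025]{guggisberg2025}
Guggisberg, M. (2025).
\newblock Consistency of an intercept-shifted synthetic-control estimator under weighted parallel trends.
\newblock arXiv:2508.05604.

\bibitem[Hirshberg, 2021]{hirshberg2021}
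Hirshberg, D.~A. (2021).
\newblock Least squares with error in variables.
\newblock arXiv:2104.08931.

\bibitem[Hoshino and Nakakita, 2026]{hoshino2026}
Hoshino, T. and Nakakita, M. (2026).
\newblock Shared-donor inference for fixed-set heterogeneity in synthetic difference-in-differences.
\newblock arXiv:2607.08324.

\bibitem[Liu, 2025]{liu2025}
Liu, Y. (2025).
\newblock Synthetic parallel trends.
\newblock arXiv:2511.05870.

\bibitem[Steinwart and Christmann, 2008]{steinwart2008}
Steinwart, I. and Christmann, A. (2008).
\newblock {\em Support Vector Machines}.
\newblock Springer, New York.

\end{thebibliography}
\end{document}
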